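\documentclass[twoside,11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{\bfseries Theorem}
\newtheorem{lem}{\bfseries Lemma}
\newtheorem{cor}{\bfseries Corollary}
\newtheorem{rem}{\it Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Min}{\mathop{\rm Min}}
\newcommand{\conv}{\mathop{\rm conv}}
\newcommand{\dep}{\mathop{\rm depth}}
\newcommand{\cov}{\mathop{\rm cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proof}{\noindent{\em Proof.}\quad}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{\Large\bf THE COST OF CERTIFYING $\varepsilon$-OPTIMALITY\\ IN REVERSE CONVEX OPTIMIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
{\small {\sl Abstract.}
The known criteria for global $\eps$-optimality in reverse convex programs involve a
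continuum of inclusions between $\eps$-subdifferentials. We determine, up to a constant
factor in the exponent, how many evaluations of values and subgradients it takes to
establish $\eps$-optimality in $\R^n$ when the shortest certificate has length $N$.
For $N\geq n^2$ and $n\geq\eps^{-2}\log N$, the answer is $N^{\Theta(1/\eps)}$. At high
accuracy, with $N=\eps^{-k}$ and $1\leq k\leq n$, it is $\eps^{-\Theta(\sqrt{nk})}$.
One deterministic algorithm, which never errs and need not know $N$, attains both bounds.
It rests on a bicriteria version of the centerpoint theorem. The lower bounds hold for
randomized algorithms and for the single reverse constraint $|x|\geq 1$. The method also
computes approximate solutions, and it extends to additional convex constraints and to
nonlinear equalities without any qualification condition.}

\section{Introduction}

Many problems of global optimization, among them concave minimization, DC programming and
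binary programming, can be written as a reverse convex program (see \cite{hor,tuy}):
$$
\begin{array}{ll}
\mbox{(ROP)}\quad&\Min\ f(x)\\[.1cm]
&\left\{\begin{array}{l} h(x)\geq 0,\\[.1cm] x\in C,\end{array}\right.
\end{array}
$$
where the functions $f,h$ and the set $C$ are convex. Local search often produces a good
feasible point $\bar x$. The hard part is to prove that no feasible point is much better.

Global optimality conditions were developed for this purpose by Strekalovsky \cite{str},
Hiriart-Urruty \cite{hir} and Tseveendorj \cite{tse}. El Maghri and Sellak \cite{ems}
extended them to approximate solutions. When $h(\bar x)=0$, and under natural assumptions,
they show that $\bar x$ is $\eps$-optimal over $\{h\geq0\}$ if and only if
\begin{equation}\label{ems}
\partial_{\eps'}h(\bar x)\subseteq\bigcup_{\alpha>0}\partial_{\alpha\eps+\eps'}(\alpha f)(\bar x)
\qquad\mbox{for all }\eps'\geq 0 .
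\end{equation}
The sets in (\ref{ems}) encode the whole of $f$ and $h$, whereas an algorithm sees finitely
many values and subgradients. The criterion therefore leaves open how much must be learned
about $f$ and $h$ before $\eps$-optimality can be asserted.

On a bounded domain in $\R^n$, a grid of $O(1/\eps)^n$ points is enough. For smooth DC
programs, Pirani \cite{pir} bounds the number of cuts by $O(\eps^{-d/2})$, where $d$ counts
the directions of curvature. In high dimension, even rough answers are out of reach of
polynomially many queries in the worst case \cite{bri,eis}. Yet a particular instance may
have a short proof of $\eps$-optimality, made of $N$ well-chosen cuts and function values,
and one would like the work to be governed by $N$.

For Lipschitz optimization such a theory exists: one algorithm matches the shortest proof
up to a factor exponential in the dimension \cite{han,bac,zha}. That theory makes no use of
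convexity, so that even a constant function costs about $\eps^{-n}$ evaluations.
Har-Peled, Jones and Rahul \cite{hjr} give certificate-sensitive bounds for classifying
points with respect to a convex body in low dimension. We know of no corresponding result
for (ROP).

In this paper we show that the optimal number of evaluations is
$$
N^{\Theta(1/\eps)}\ \mbox{ in high dimension},\qquad
\exp\Theta\Big(\sqrt{n\,\log N\,\log(1/\eps)}\Big)\ \mbox{ at high accuracy},
$$
with absolute constants. The precise ranges are in Theorem \ref{main}. Thus, at fixed
accuracy, finding a proof takes a number of evaluations polynomial in $n$ and $N$. At high
accuracy, a proof of length $\eps^{-k}$ brings the cost down from $\eps^{-\Theta(n)}$ to
$\eps^{-\Theta(\sqrt{nk})}$, and no algorithm does better.

The closest earlier work lies in learning theory. Patel and Vempala \cite{pv} learn an
intersection of $N$ halfspaces with margin $\rho$ in time
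$\exp O(\sqrt{n\log N\log(1/\rho)})$, up to polynomial factors, and Goel and Klivans
\cite{gk} do so in time polynomial in $n$ and $N^{O(1/\rho)}$. We borrow from \cite{pv} the
trade-off between guessing several constraints and a volume count. We also use the random
rectangles of Lovett \cite{lov} and Rothvoss \cite{rot}. What is new is the reduction of
(ROP) to a covering problem, the centerpoint theorem that solves this problem
deterministically through an oracle, and the lower bounds. These are unconditional and
match the exponent, including its logarithmic factors.

\section{A certificate approach}

Let $|\cdot|$ be the Euclidean norm and $B$ the closed unit ball of $\R^n$. Logarithms are
natural, and all implied constants are absolute. A function $\R^n\to\R$ is called
{\em admissible} if it is convex and $1$-Lipschitz and its value at $0$ lies in $[-1,1]$.
We study (ROP) with $f,h$ admissible and $C\subseteq B$ nonempty, compact and convex.
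Lipschitz problems on compact domains take this form after scaling. The optimal value is
denoted by $v\in[-2,2]\cup\{+\infty\}$, and a feasible point $\bar x$ is
{\em $\eps$-optimal} if $f(\bar x)\leq v+\eps$. We always take $0<\eps\leq1$.

We use the oracle model of \cite{ny}. The set $C$ is known. A {\em call} at $z\in B$
returns $f(z)$, $h(z)$ and one subgradient of each function at $z$. An algorithm must work
whichever subgradients are returned, and its cost is its number of calls.

A {\em model} $M$ consists of finitely many affine functions $\ell_i$, with slopes in $B$
and $\ell_i\leq f$ on $B$, and finitely many points $z_j\in B$. Its {\em length} is the
total number of these items. With $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, put
$$
f_M(x)=\max_i\ell_i(x),\qquad
h_M(x)=\max_{y\in B}\,\min_j\,\{h(z_j)+\ip{y}{x-z_j}\}.
$$
Then $f_M\leq f$ on $B$, and choosing $y\in\partial h(x)$ shows that $h_M\geq h$ on $\R^n$.
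Hence, for $\delta\geq0$, the {\em residual set}
$$
R(M,\gamma,\delta)=\{x\in C:\ f_M(x)\leq\gamma+\delta,\ \ h_M(x)\geq-\delta\}
$$
contains every feasible $x$ with $f(x)\leq\gamma$. If it is empty, then $v>\gamma$.

A model is a finite approximation of the data in (\ref{ems}). The slope of $\ell_i$ is an
$\eps'$-subgradient of $f|_B$ at $\bar x$, with $\eps'=f(\bar x)-\ell_i(\bar x)$. The point
$z_j$ bounds every set $\partial_{\eps'}h(\bar x)$ from outside, through the inequality
$\ip{y}{z_j-\bar x}\leq h(z_j)-h(\bar x)+\eps'$.

For a feasible $\bar x$, we call $M$ an {\em $\eps$-certificate} if
$$
R\big(M,\,f(\bar x)-\eps,\,\eps/2\big)=\emptyset .
$$
Let $N_\eps(\bar x)$ be the least length of an $\eps$-certificate, or $+\infty$ if there is
none. The following lemma shows that this number limits every method, even one designed for
the instance at hand.

\begin{lem}\label{cert}
Let $\bar x$ be feasible, and consider the following statement, which implies that $\bar x$
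is $\eps$-optimal:
$$
({\cal S})\qquad\mbox{no $x\in C$ satisfies both } f(x)\leq f(\bar x)-\eps/2
\mbox{ and } h(x)\geq-\eps/2 .
$$
\begin{itemize}
\item[(a)] $({\cal S})$ holds if and only if $N_\eps(\bar x)<+\infty$.
\item[(b)] If a deterministic algorithm that never asserts $({\cal S})$ wrongly asserts it
after $T$ calls, then $N_\eps(\bar x)\leq 2T+4$.
\end{itemize}
\end{lem}

\proof (a) A certificate clearly implies $({\cal S})$. Conversely, by compactness,
$({\cal S})$ stays true when both inequalities are relaxed by some $2\eta>0$. The points of
an $\eta$-net of $B$, with a tangent of $f$ at each of them, form a model with
$f_M\geq f-2\eta$ and $h_M\leq h+2\eta$ on $B$. This model is a certificate.

(b) Add calls at $0$ and $\bar x$, and let $M$ consist of all the queried points and the
returned tangents of $f$. Then $f_M$ and $h_M$ agree with $f$ and $h$ at these points, so
they are admissible. The returned subgradients of $f$ are subgradients of $f_M$ by
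construction, and those of $h$ are subgradients of $h_M$ because $h_M\geq h$. The algorithm
therefore also asserts $({\cal S})$ for the pair $(f_M,h_M)$. This says that $M$ is a
certificate.\qed

Conversely, an algorithm that is handed a certificate of length $N$ can confirm
$\eps$-optimality with $O(Nn\log(2/\eps))$ calls, by the tests described in Section 4.
Our problem is to proceed when no certificate is supplied.

\section{An auxiliary result}

Give $\R^{n+1}$ the norm $\|(s,t)\|=|s|+|t|$, and put $U=B\times[-4,4]$. Fix
$\eta\in(0,1]$ and let
$$
\Lambda=(n+1)\log(9/\eta).
$$
By the usual volume argument, every subset of $B$ contains an $r$-net of itself with at most
$(1+2/r)^n$ points. Taking a product of two $\eta/2$-nets, we obtain an $\eta$-net
$G\subseteq U$ of $U$ for $\|\cdot\|$, with $|G|\leq e^\Lambda$.

For a nonempty finite set $S\subset\R^{n+1}$, let $\dep_S(w)$ be the least fraction of $S$
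lying in a closed halfspace that contains $w$. The centerpoint theorem
\cite[Section 1.4]{mat} gives a point $w\in\conv S$ with $\dep_S(w)\geq1/(n+2)$. Such points
are useful in convex minimization because any cut through them discards many candidates
\cite{bo}. We need a point that is deep and also satisfies many prescribed inequalities.

\begin{thm}\label{center}
Let $S\subseteq U$ be a nonempty finite set, and let $\Phi$ be a nonempty finite family of
affine functions $\varphi(s,t)=\ip{a}{s}\pm t+b$ with $|a|\leq1$ and $|b|\leq4$. Suppose
that $\varphi(u)\geq0$ for at least a fraction $\rho>0$ of the pairs
$(u,\varphi)\in S\times\Phi$. Let $\cov(w)$ be the fraction of the $\varphi\in\Phi$ with
$\varphi(w)\geq-2\eta$. Then, for each of the following choices of $(\alpha,\beta)$, there
is $w\in U$ with $\dep_S(w)\geq\alpha$ and $\cov(w)\geq\beta$:
\begin{itemize}
\item[(i)] $\displaystyle\alpha=\frac{\rho^j}{2(n+2)}$ and
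$\displaystyle\beta=\frac{\rho}{2}\,e^{-\Lambda/j}$, for any integer $j\geq1$;
\item[(ii)] $\displaystyle\alpha=\beta=\frac{\rho\,4^{-j}}{2(n+2)}$, where
$\displaystyle j=\Big\lceil\frac{20}{\eta}\log\frac{8(n+2)}{\rho}\Big\rceil$.
\end{itemize}
\end{thm}

\proof (i) Let $D=\{w\in U:\dep_S(w)\geq\alpha\}$. Assign each point of $D$ to a point of
$G$ within distance $\eta$, and keep one point from each nonempty class. This gives
$D_0\subseteq D$ with $|D_0|\leq e^\Lambda$, such that every point of $D$ is within $2\eta$
of $D_0$.

Draw $\varphi_1,\dots,\varphi_j$ independently and uniformly from $\Phi$, and let $S'$ be
the set of $u\in S$ at which all of them are nonnegative. By Jensen's inequality,
$|S'|/|S|$ has mean at least $\rho^j$. This ratio is at most $1$, so it is at least
$\rho^j/2$ with probability at least $\rho^j/2$. In that event a centerpoint of $S'$
belongs to $D$. It lies in $\conv S'$, so all the $\varphi_i$ are nonnegative there. Since
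they are $1$-Lipschitz for $\|\cdot\|$, some $w\in D_0$ has $\varphi_i(w)\geq-2\eta$ for
all $i$. A union bound gives
$$
\frac{\rho^j}{2}\ \leq\ \sum_{w\in D_0}\cov(w)^j\ \leq\ e^\Lambda\max_{w\in D_0}\cov(w)^j,
$$
and (i) follows.

(ii) The vectors $(s,t,1)$ and $(a,\pm1,b)$ have Euclidean norm at most $5$. Divide them by
$5$ and complete them to unit vectors $\hat u$ and $\hat\varphi$, using one new coordinate
for the points and another for the functions. Then
$\ip{\hat u}{\hat\varphi}=\varphi(u)/25$. For a standard Gaussian vector $g$,
$$
\Pr\big(\ip{g}{\hat u}\geq0,\ \ip{g}{\hat\varphi}\geq0\big)
=\frac14+\frac1{2\pi}\arcsin\frac{\varphi(u)}{25}.
$$
This is at least $1/4$ if $\varphi(u)\geq0$. Call the pair {\em bad} if
$\varphi(u)<-2\eta$. For a bad pair the probability is at most
$\frac14-\frac{\eta}{25\pi}\leq\frac14e^{-\eta/20}$.

Take $j$ independent Gaussian vectors. Let $S'\subseteq S$ and $\Phi'\subseteq\Phi$ consist
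of the elements whose unit vectors have a nonnegative product with all of them. Let $A$ be
the number of pairs in $S'\times\Phi'$ and $A_-$ the number of bad ones, both divided by
$|S||\Phi|$. The mean of $A-4(n+2)A_-$ is at least
$$
4^{-j}\big(\rho-4(n+2)e^{-j\eta/20}\big)\ \geq\ \rho\,4^{-j}/2 .
$$
Fix an outcome with $A-4(n+2)A_-\geq\rho4^{-j}/2$. Then $|S'|/|S|$ and $|\Phi'|/|\Phi|$ are
at least $\rho4^{-j}/2$, and at most a fraction $1/(4(n+2))$ of $S'\times\Phi'$ is bad.

Let $w$ be a centerpoint of $S'$, so that $\dep_S(w)\geq\alpha$. If $\varphi(w)<-2\eta$, the
halfspace $\{\varphi\leq\varphi(w)\}$ shows that $\varphi$ forms a bad pair with at least a
fraction $1/(n+2)$ of $S'$. This can happen for at most a quarter of $\Phi'$. Hence
$\cov(w)\geq\frac38\rho4^{-j}\geq\beta$.\qed

\section{The main result}

We begin with the algorithm. Put
$$
E(n,N,\delta)=\min\Big\{\frac{\log(2nN)}{\delta},\ \
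\sqrt{n\log(1/\delta)\log(2N)}+\log(2N)\Big\}.
$$

\begin{thm}\label{upper}
There is a deterministic procedure which, given $\gamma\in[-3,3]$, $\delta\in(0,1/2]$ and an
integer $N\geq1$, makes $\exp O(E(n,N,\delta))$ calls and ends in one of two ways:
\begin{itemize}
\item[(A)] it asserts, correctly, that $v>\gamma$;
\item[(B)] it returns a list of queried points of $C$ that meets $R(M,\gamma,\delta)$ for
{\em every} model $M$ of length at most $N$.
\end{itemize}
In particular, it ends with (A) whenever one such model has an empty residual set.
\end{thm}

\proof Let $\eta=\delta/9$, and take $U$, $G$ and $\Lambda=O(n\log(1/\delta))$ from
Section 3.

\smallskip\noindent
{\em Step 1: a covering problem.} Let $\Omega\subseteq C\times B$ be the product of an
$\eta$-net of $C$ and an $\eta$-net of $B$, with $|\Omega|\leq e^{2\Lambda}$. A pair
$\omega=(x,y)$ stands for a possible feasible point $x$ with $f(x)\leq\gamma$, together with
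a subgradient $y$ of $h$ at $x$. A point $(s,t)\in U$ can be used against it in two ways:
$$
\begin{array}{lll}
\mbox{type 1:}&\mbox{valid if } \ip{s}{\cdot}+t\leq f\mbox{ on }B,\quad
&\varphi^1_\omega(s,t)=\ip{s}{x}+t-\gamma;\\[.15cm]
\mbox{type 2:}&\mbox{valid if } h(s)\leq t,
&\varphi^2_\omega(s,t)=\ip{y}{s-x}-t.
\end{array}
$$
A {\em candidate} is a point $u\in G$ together with a type $\sigma\in\{1,2\}$. It
{\em covers} $\omega$ if $\varphi^\sigma_\omega(u)\geq7\eta$.

Every item of a model $M$ can be rounded to a valid candidate. For $\ell_i$ with slope $s$,
let $t=\min_B(f-\ip{s}{\cdot})\in[-3,1]$, and choose $u\in G$ within $\eta$ of $(s,t-\eta)$.
It is valid of type 1, and $\varphi^1_\omega(u)\geq\ell_i(x)-\gamma-2\eta$. For $z_j$, choose
$u\in G$ within $\eta$ of $(z_j,h(z_j)+\eta)$. It is valid of type 2, and
$\varphi^2_\omega(u)\geq\ip{y}{z_j-x}-h(z_j)-2\eta$. Since $9\eta=\delta$, it follows that
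\begin{equation}\label{round}
(x,y)\in\Omega\mbox{ is covered by no rounded item of }M
\quad\Longrightarrow\quad x\in R(M,\gamma,\delta).
\end{equation}

\smallskip\noindent
{\em Step 2: testing a point $w=(s,t)\in U$.} For type 1, minimize the convex $2$-Lipschitz
function $f-\ip{s}{\cdot}$ over $B$ to accuracy $\eta$. The center of gravity method does
this with $O(\Lambda)$ calls \cite[Theorem 2.1]{bub}. Let $\hat x$ be the point found. If
$f(\hat x)\geq\ip{s}{\hat x}+t$, {\em accept} $w$. In this case
$\ip{s}{\cdot}+t\leq f+\eta$ on $B$. Otherwise {\em reject} $w$ and put
$H=\{(s',t'):\ip{s'}{\hat x}+t'\geq\ip{s}{\hat x}+t\}$.

For type 2, call the oracle at $s$ and accept if $h(s)\leq t$. Otherwise reject and put
$H=\{(s',t'):t'-\ip{\hat y}{s'}\leq t-\ip{\hat y}{s}\}$, where $\hat y\in\partial h(s)$ is
the returned subgradient. After either kind of rejection, $H$ is a closed halfspace that
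contains $w$ and no valid point of the tested type.

\smallskip\noindent
{\em Step 3: the procedure.} Start with $L=\Omega$ and with all candidates present. Let
$\rho=1/(2N)$, and fix a pair $(\alpha,\beta)$ from Theorem \ref{center}. Repeat the
following.
\begin{enumerate}
\item If $L=\emptyset$, stop with (A).
\item Let $S_\sigma$ be the set of remaining candidates of type $\sigma$ that cover at least
$\rho|L|$ pairs of $L$. If $S_1=S_2=\emptyset$, go to Step 5.
\item Take the least $\sigma$ with $S_\sigma\neq\emptyset$. Apply Theorem \ref{center} to
$S_\sigma$ and the family $(\varphi^\sigma_\omega-7\eta)_{\omega\in L}$, which requires no
call. Test the resulting point $w$ for type $\sigma$.
\item If $w$ is accepted, delete from $L$ all $\omega$ with
$\varphi^\sigma_\omega(w)\geq5\eta$. If it is rejected, delete all candidates of type
$\sigma$ that lie in $H$.
\end{enumerate}
Valid candidates are never deleted. An acceptance removes at least a fraction $\beta$ of
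$L$, so there are $O(\Lambda/\beta)$ acceptances. Between acceptances $L$ is fixed, and each
rejection removes at least a fraction $\alpha$ of $S_1$ or of $S_2$. So there are
$O(\Lambda/\alpha)$ consecutive rejections. The loop therefore makes
$O(\Lambda^3/(\alpha\beta))$ calls.

\smallskip\noindent
{\em Step 4: ending (A) is correct.} Suppose that $v\leq\gamma$. By compactness there is a
feasible $x^*$ with $f(x^*)\leq\gamma$. Take $y^*\in\partial h(x^*)\subseteq B$. An accepted
point $(s,t)$ satisfies, according to its type,
$$
\ip{s}{x^*}+t-\gamma\leq\eta\qquad\mbox{or}\qquad
\ip{y^*}{s-x^*}-t\leq h(s)-h(x^*)-t\leq0 .
$$
Choose $\omega=(x,y)\in\Omega$ with $|x-x^*|\leq\eta$ and $|y-y^*|\leq\eta$. Passing from
$(x^*,y^*)$ to $\omega$ changes the left-hand sides by at most $3\eta$. Thus
$\varphi^\sigma_\omega(w)\leq4\eta$ at every acceptance, and $\omega$ stays in $L$.

\smallskip\noindent
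{\em Step 5: ending (B).} Here every remaining candidate covers fewer than $|L|/(2N)$ pairs
of $L$. So every set of at most $N$ remaining candidates leaves at least half of $L$
uncovered. By averaging, for any collection of such sets, some pair of $L$ is left uncovered
by at least half of the collection. There are at most $(2|G|+1)^N$ sets. Repeated halving
gives $O(N\Lambda)$ pairs such that each set leaves one of them uncovered. Query the
$x$-components of these pairs and return them. The rounded items of any model are still
present, so (\ref{round}) gives (B).

\smallskip\noindent
{\em Step 6: the cost.} Choice (i) of Theorem \ref{center}, with
$j=\lceil\sqrt{\Lambda/\log(2N)}\,\rceil$, gives
$$
\frac1{\alpha\beta}=4(n+2)(2N)^{j+1}e^{\Lambda/j}
\leq4(n+2)(2N)^2\exp\big(2\sqrt{\Lambda\log(2N)}\big).
$$
Choice (ii) gives $1/(\alpha\beta)\leq(2nN)^{O(1/\delta)}$. We use the choice that
corresponds to the smaller term in $E$. In both cases, factors polynomial in $n$, $N$ and
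$\Lambda$ are absorbed in $\exp O(E)$.\qed

The procedure can also find solutions. Suppose that $v<+\infty$. Call $x\in C$ an
{\em $\eps$-approximate solution} if $f(x)\leq v+\eps$ and $h(x)\geq-\eps$. Say that a model
$M$ {\em localizes} (ROP) if all points of $R(M,v,\eps)$ are $2\eps$-approximate solutions.
In other words, solving the relaxed problem accurately solves (ROP) accurately.

\begin{cor}\label{algo}
\begin{itemize}
\item[(a)] There is a deterministic algorithm which, given $\eps$ and a feasible $\bar x$,
stops only if $\bar x$ is $\eps$-optimal. If $N_\eps(\bar x)$ is finite, it stops after
$\exp O(E(n,N_\eps(\bar x),\eps/2))$ calls, without being told $N_\eps(\bar x)$.
\item[(b)] Given $N$ such that some model of length at most $N$ localizes (ROP), a
$2\eps$-approximate solution can be found deterministically with $\exp O(E(n,N,\eps/2))$
calls.
\end{itemize}
\end{cor}

\proof Take $\delta=\eps/2$. For (a), run the procedure with $\gamma=f(\bar x)-\eps$ and
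$N=1,2,4,\dots$ until it ends with (A). This happens for some $N<2N_\eps(\bar x)$.

For (b), note that $-3<v$ and that the run at level $2$ ends with (B). Bisection gives
levels $\gamma_-<v$ and $\gamma_+\leq\gamma_-+\eps/2$ such that the run at $\gamma_+$ ends
with (B). Since $R(M,\gamma_+,\eps/2)\subseteq R(M,v,\eps)$, its list contains a
$2\eps$-approximate solution. Among the listed points with $h\geq-2\eps$, return one with
the least value of $f$. In both parts the number of runs is absorbed in the bound.\qed

We now show that these bounds are optimal, even for a weaker task. Let $T(n,N,\eps)$ be the
least $T$ with the following property. For every $C$ and $\bar x\in C$, some randomized
algorithm makes at most $T$ calls and, for all admissible $f,h$ with $h(\bar x)\geq0$,
\begin{itemize}
\item accepts with probability at least $2/3$ if $N_\eps(\bar x)\leq N$;
\item accepts with probability at most $1/3$ if $\bar x$ is not $\eps$-optimal.
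\end{itemize}

\begin{thm}\label{main}
There are absolute constants $c_1,c_2>0$ such that the following holds for
$n\geq2\cdot10^5$ and $\eps\leq10^{-4}$, with $T=T(n,N,\eps)$.
\begin{itemize}
\item[(a)] If $n^2\leq N\leq e^n$, then
$$
c_1\min\Big\{\frac{\log N}{\eps},\sqrt{n\log N}\Big\}\leq\log T\leq
c_2\min\Big\{\frac{\log N}{\eps},\sqrt{n\log N\log\frac1\eps}\Big\}.
$$
In particular, if $N\geq n^2$ and $n\geq\eps^{-2}\log N$, then
$$
N^{c_1/\eps}\leq T\leq N^{c_2/\eps}.
$$
\item[(b)] If $\eps\leq(2n)^{-20}$ and $N=\eps^{-k}$ with $1\leq k\leq n$, then
$$
\eps^{-c_1\sqrt{nk}}\leq T\leq\eps^{-c_2\sqrt{nk}}.
$$
The same bounds hold for the number of calls needed to find, with probability at least
$2/3$, a $2\eps$-approximate solution of any problem that is localized by a model of length
at most $N$.
\end{itemize}
\end{thm}

\proof The upper bounds follow from Theorem \ref{upper}, with $\gamma=f(\bar x)-\eps$ and
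$\delta=\eps/2$, and from Corollary \ref{algo}(b). For the lower bounds we always take
$$
h(x)=|x|-1 .
$$
A model whose only point is $z_1=0$ then has $h_M=h$.

Fix an admissible function $f^0$ and an oracle for it. Say that a point $z$ {\em reveals} a
function $f$ if the answer of this oracle at $z$ is not a correct answer for $f$.

\begin{lem}\label{hide}
Let $\bar x\in C$ be feasible, and let $f^+,f^-$ be random admissible objectives. Suppose
that $N_\eps(\bar x)\leq N$ always holds for $f^+$, and that $\bar x$ fails to be
$\eps$-optimal for $f^-$ with probability at least $0.99$. Suppose also that any fixed point
reveals each of $f^+,f^-$ with probability at most $\theta$. Then
$T(n,N,\eps)>1/(100\,\theta)$.
\end{lem}

\noindent{\em Proof of Lemma \ref{hide}.}\quad Let the oracles of $f^\pm$ answer as that of
$f^0$ wherever this is correct. Consider an algorithm making at most $1/(100\,\theta)$
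calls, and fix its random choices. Its queries on $f^0$ are then fixed. By a union bound,
each of its runs on $f^\pm$ coincides with the run on $f^0$ with probability at least
$0.99$. So its acceptance probability on $f^0$ is at least $2/3-0.01$ and at most
$1/3+0.02$, which is impossible.\qed

\noindent
{\bf Lower bound in (a).} We hide linear functions behind a multiple of the norm, in the
spirit of \cite{bri}, and arrange that they form a certificate. Put
$$
d=\Big\lfloor\min\Big\{\frac{\log N}{4},\frac{n}{2\cdot10^5}\Big\}\Big\rfloor\geq1,\qquad
t=\Big\lfloor\min\Big\{\frac{n}{2d},\frac1{100\,\eps^2}\Big\}\Big\rfloor\geq10^5,
$$
$$
m=td\leq n/2,\qquad r=\tfrac12t^{-1/4},\qquad\lambda=2r^2=\frac1{2\sqrt t}.
$$
Write $x'=(x_1,\dots,x_m)$. Let $C=\{x\in B: x_{m+1}\geq0,\ x_i=0\mbox{ for }i>m+1\}$, and
let $\bar x$ be the $(m+1)$st coordinate vector.

Split $\R^m$ into $t$ blocks of dimension $d$. In the unit sphere of each block, take a
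$1$-net of at most $3^d$ unit vectors. Every unit vector of the block has product at least
$1/2$ with one of them. Apply one uniformly random rotation of $\R^m$ to all these vectors,
and call the results $a_i$. Every $x'$ has a component of norm at least $|x'|/\sqrt t$ in
some rotated block, so $\max_i\ip{a_i}{x'}\geq\lambda|x'|$. Let $\xi$ be a uniformly random
unit vector of $\R^m$, and define
$$
F^0(x')=r|x'|,\qquad F^+(x')=\max\big\{r|x'|,\ \max_i\ip{a_i}{x'}\big\},
$$
$$
F^-(x')=\max\{\ip{s}{x'}:\ |s|\leq r,\ \ip{s}{\xi}\leq r^2\}.
$$
The objectives $f^0,f^+,f^-$ are the corresponding admissible functions
$\frac12(F(x')+\lambda x_{m+1})$. All of them equal $\lambda/2$ at $\bar x$.

For $f^+$, let $M$ consist of the functions $\frac12(\ip{a_i}{x'}+\lambda x_{m+1})$ and the
point $0$. Its length is at most $t3^d+1\leq N$, because $t\leq\sqrt N/2$ and
$3^d\leq\sqrt N$. If $x\in C$ and $h_M(x)\geq-\eps/2$, then
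$$
f_M(x)\geq\frac\lambda2(|x'|+x_{m+1})\geq\frac\lambda2|x|>\frac\lambda2-\frac\eps2 .
$$
So $M$ is an $\eps$-certificate. For $f^-$, the feasible point $(\xi,0)$ has value at most
$\lambda/4$. Since $\lambda/4=1/(8\sqrt t)>\eps$, the point $\bar x$ is not $\eps$-optimal.

At $x'=0$, let the oracle use the subgradient $0$ of $F^0$, which is also correct for
$F^\pm$. For $x'\neq0$, put $e=x'/|x'|$. The point reveals $f^+$ only if some
$\ip{a_i}{e}>r$, and it reveals $f^-$ only if $\ip{\xi}{e}>r$. A uniformly random unit
vector of $\R^m$ has product greater than $r$ with $e$ with probability at most
$\exp(-mr^2/2)=\exp(-d\sqrt t/8)$ \cite[Lemma 2.2]{bal}. As $\log(3t)\leq\sqrt t/16$ for
$t\geq10^5$, Lemma \ref{hide} applies with
$$
\theta=t3^d\exp(-d\sqrt t/8)\leq\exp(-d\sqrt t/16).
$$
It gives $\log T\geq d\sqrt t/32$. Since $\log N\leq n$, we have
$d\geq(\log N)/(4\cdot10^5)$. Also
$d\sqrt t\geq\frac1{15}\min\{\sqrt{nd},\,d/\eps\}$. This proves (a).

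\medskip\noindent
{\bf Lower bound in (b).} To gain the factor $\log(1/\eps)$ under the square root, we
replace the sphere by an integer grid, and the caps by families of parallel hyperplanes.
Choose a prime $p$ with $\frac12\eps^{-1/20}\leq p\leq\eps^{-1/20}$, so that $p\geq n$. Put
$$
t=\lfloor\min\{k,\,n/10^5\}\rfloor\geq1,\qquad d=\lfloor\sqrt{n/(3t)}\rfloor\geq100,\qquad
\tau=4p^{-dt/4}.
$$
Since $k\leq n$, the quantity $dt\log p$ is at least a constant times
$\sqrt{nk}\,\log(1/\eps)$. It is therefore enough to prove the lower bound $p^{dt/8}$.

\smallskip\noindent
{\em Step 1: the feasible set.} Let $\Xi=(\{0,\dots,p-1\}^d)^t$, with elements
$\xi=(\xi_1,\dots,\xi_t)$. Let $\Psi$ be the set of linear forms $\xi_{ri}$ and
$\xi_{ri}+\xi_{ri'}$, where $r\leq t$ and $i<i'$. Their number is $m=td(d+1)/2\leq n/3$. For
an integer $0\leq l\leq2p$, let $e(l)$ be a unit vector of $\R^3$ whose first two
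coordinates are $l/(8p^2)$ and $l^2/(8p^2)$. In $\R^{3m}\subseteq\R^n$, put
$$
x(\xi)=\frac1{\sqrt m}\big(e(\psi(\xi))\big)_{\psi\in\Psi},\qquad
P=\frac1{\sqrt m}\prod_{\psi\in\Psi}\conv\{e(l):l\in\psi(\Xi)\}.
$$
Let $u_\psi$ and $w_\psi$ be the first two coordinates of the factor $\psi$, multiplied by
$8p^2\sqrt m\leq p^3$. At $x(\xi)$ they equal $\psi(\xi)$ and $\psi(\xi)^2$. In particular,
distinct points $x(\xi)$ are at least $p^{-3}$ apart. Let $C$ be the part of $P$ defined by
the equations $u_{\xi_{ri}+\xi_{ri'}}=u_{\xi_{ri}}+u_{\xi_{ri'}}$. We claim that
\begin{equation}\label{near}
x\in C,\ \ h(x)\geq-2\eps\quad\Longrightarrow\quad|x-x(\xi)|\leq p^{-9}
\ \mbox{ for some }\xi\in\Xi .
\end{equation}
Indeed, write $x=\sum_i\mu_iq_i$ as a convex combination of vertices of $P$. These are unit
vectors, so $\sum_i\mu_i|q_i-x|^2=1-|x|^2\leq4\eps$. Some vertex is thus within
$2\sqrt\eps\leq p^{-9}$ of $x$. Its values $u_\psi$ are integers that satisfy the equations
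up to $3p^{-6}<1$, hence exactly. So this vertex is a point $x(\xi)$. The same identity
shows that the feasible points of (ROP) are exactly the points $x(\xi)$. We take
$\bar x=x(0)$.

\smallskip\noindent
{\em Step 2: the affine functions.} Let ${\cal A}=\Xi\times\{0,\dots,dp^2-1\}^t$. For
$(a,b)\in{\cal A}$, write $a\xi=(\ip{a_r}{\xi_r})_{r\leq t}$. Expand $|a\xi-b|^2$, and
replace $\xi_{ri}$ by $u_{\xi_{ri}}$, $\xi_{ri}^2$ by $w_{\xi_{ri}}$, and
$2\xi_{ri}\xi_{ri'}$ by $w_{\xi_{ri}+\xi_{ri'}}-w_{\xi_{ri}}-w_{\xi_{ri'}}$. The result is
affine, and its coefficients on the $u_\psi$ and $w_\psi$ have modulus at most $2dp^3$. Its
Lipschitz constant is at most $\sqrt{2m}\cdot2dp^3\cdot p^3\leq p^8$. Multiplying by
$-8\eps$, we obtain an affine function $\ell_{a,b}$ with
\begin{equation}\label{ell}
\ell_{a,b}(x(\xi))=-8\eps\,|a\xi-b|^2,\qquad|\nabla\ell_{a,b}|\leq8\eps p^8 .
\end{equation}
It varies by at most $\eps/10$ over a distance $p^{-9}$.

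Call $S\subseteq{\cal A}$ {\em large} if $|S|\geq\tau|{\cal A}|$, and let $\ell_S$ be the
average of the $\ell_{a,b}$ over $S$. Say that $S$ {\em excludes} $\xi$ if
$\ell_S(x(\xi))>-4\eps$.

\smallskip\noindent
{\em Step 3: a large set excludes less than a fraction $\tau$ of $\Xi$.} Suppose, on the
contrary, that a set $S$ of density $\mu\geq\tau$ excludes all points of a set
$Z\subseteq\Xi$ of density $\nu\geq\tau$. Since $|a\xi-b|^2$ is a nonnegative integer,
(\ref{ell}) shows that $a\xi=b$ on more than half of $S\times Z$. With
$\zeta=\exp(2\pi\sqrt{-1}/p)$, orthogonality of characters gives
\begin{equation}\label{four}
\frac12<\Pr_{S\times Z}(a\xi\equiv b\bmod p)
=p^{-t}\sum_{\kappa\in\mathbb{F}_p^t}\mathbb{E}_{S\times Z}\,\zeta^{\ip{\kappa}{a\xi-b}} .
\end{equation}
We estimate the terms as in Lindsey's lemma. The $p^d\times p^d$ matrix
$(p^{-d}\zeta^{\kappa_r\ip{a_r}{\xi_r}})_{a_r,\xi_r}$ has operator norm $p^{-d/2}$ if
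$\kappa_r\neq0$, and $1$ if $\kappa_r=0$. If $\kappa$ has at least $t/2$ nonzero entries,
the tensor product of these matrices thus has norm at most $p^{-dt/4}$. Apply this bound for
each fixed $b$ to the indicators of $\{a:(a,b)\in S\}$ and $Z$, and average over $b$ using
the concavity of the square root. This gives
$$
\big|\mathbb{E}_{S\times Z}\,\zeta^{\ip{\kappa}{a\xi-b}}\big|
\leq\frac{p^{-dt/4}\sqrt{\mu\nu}}{\mu\nu}\leq\frac{p^{-dt/4}}{\tau}=\frac14 .
$$
By Markov's inequality, at most a fraction $2/p$ of the $\kappa$ have more than $t/2$ zero
entries. So the right-hand side of (\ref{four}) is at most $1/4+2/p<1/2$, a contradiction.

\smallskip\noindent
{\em Step 4: the instances.} Let
$$
f^0=\max\big\{-4\eps,\ \max_{S\ \rm large}\ell_S\big\},
$$
and let its oracle return at each point the slope of one fixed active piece. Draw $a^0$ and
$\xi^*$ independently and uniformly from $\Xi$. For $1\leq i\leq d$, obtain $a^i$ from $a^0$
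by adding $1$ modulo $p$ to the $i$th coordinate of every block. Each $a^i$ is uniform on
$\Xi$. The values $a^0\xi,\dots,a^d\xi$ determine $\xi$, as one sees by subtracting modulo
$p$. Define
$$
f^+=\max\big\{f^0,\ \max_{i,b}\ell_{a^i,b}\big\},
$$
where $0\leq i\leq d$ and $b$ is arbitrary. Define $f^-$ by removing from this maximum the
$\ell_S$ for which $S$ excludes $\xi^*$, and the $\ell_{a^i,b}$ with $b=a^i\xi^*$. All three
functions take values in $[-4\eps,0]$ at the points $x(\xi)$, so they are admissible by
(\ref{ell}).

Let $M^\pm$ consist of the point $0$ and the functions $\ell_{a^i,b}$ present in $f^\pm$.
The length of each model is at most
$$
(d+1)(dp^2)^t+1\leq p^{4t}\leq N .
$$
We have $f_{M^+}=f^+=0$ at every $x(\xi)$. By (\ref{near}), $f_{M^+}\geq-\eps/10$ at every
$x\in C$ with $h(x)\geq-\eps/2$. So $M^+$ is an $\eps$-certificate for $\bar x$. On the
other hand, $f^-(x(\xi^*))=-4\eps$, while $f_{M^-}=f^-=0$ at every other $x(\xi)$. So
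$\bar x$ is not $\eps$-optimal for $f^-$ unless $\xi^*=0$.

\smallskip\noindent
{\em Step 5: the instances are hidden.} Fix a point $z$. The set
$\{(a,b):\ell_{a,b}(z)>f^0(z)\}$ is not large, since its average would otherwise exceed
$f^0$ at $z$. Hence some $\ell_{a^i,b}(z)$ exceeds $f^0(z)$ with probability at most
$(d+1)(dp^2)^t\tau\leq p^{4t}\tau$. By Step 3, the piece chosen by the oracle at $z$ is
absent from $f^-$ with probability at most $\tau$. If neither event occurs, $z$ reveals
neither function. Lemma \ref{hide} applies with
$$
\theta=2p^{4t}\tau\leq8p^{-3dt/16},
$$
and gives $T>1/(100\,\theta)\geq p^{dt/8}$.

\smallskip\noindent
{\em Step 6: finding a solution.} For $f^-$ we have $v=-4\eps$. Let $x\in C$ satisfy
$h(x)\geq-2\eps$ and $f_{M^-}(x)\leq v+2\eps$. By (\ref{near}) and Step 4, $x$ is within
$p^{-9}$ of $x(\xi^*)$, and so $f^-(x)\leq v+\eps/10$. Thus $M^-$ localizes the problem, and
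every $2\eps$-approximate solution determines $\xi^*$. Fix the random choices of an
algorithm making at most $p^{dt/8}$ calls. With probability at least $0.99$, its output on
$f^-$ equals its output on $f^0$, and that output is correct for at most one value of
$\xi^*$. Its success probability is therefore at most $0.01+p^{-dt}<2/3$.\qed

\begin{rem}\em We comment on the scope of these results.
\begin{itemize}
\item[(a)] For fixed $\eps$, Corollary \ref{algo}(a) uses $(2nN_\eps(\bar x))^{O(1/\eps)}$
calls on every instance. By Lemma \ref{cert}(b), this is polynomial in $n$ and in the cost
of any deterministic method that establishes $({\cal S})$ on that instance.
\item[(b)] No bound polynomial in $n$, $N$ and $1/\eps$ is possible. For $\eps=(2n)^{-20}$
and $k=1$, a certificate can be checked with polynomially many calls, while
$T=\exp\Theta(\sqrt n\log n)$.
\item[(c)] The margin $\eps/2$ is only a convention. If $f(\bar x)<v+\eps$, compactness and
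the proof of Lemma \ref{cert}(a) give $\delta>0$ and a model $M$ with
$R(M,f(\bar x)-\eps,\delta)=\emptyset$, and Theorem \ref{upper} applies with this $\delta$.
Neither $h(\bar x)=0$ nor a stability assumption is needed.
\item[(d)] Only oracle calls are counted. Between calls, the procedure works with nets of
exponential size, and we claim no comparable bound on running time.
\item[(e)] Outside the two matching ranges, Theorem \ref{main}(a) determines the exponent
for $n^2\leq N\leq e^n$ only up to a factor $O(\sqrt{\log(1/\eps)})$.
\end{itemize}
\end{rem}

\section{Special reverse cases}

\subsection{Additional convex constraints}

So far the convex constraints were known in advance through $C$. We now allow convex
constraints given by the oracle, together with several reverse ones:
$$
\Min\ f(x)\quad\mbox{s.t.}\quad g_i(x)\leq0\ \ (i\in I),\quad h_j(x)\geq0\ \ (j\in J),
\quad x\in C .
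$$
All $m=1+|I|+|J|$ functions are admissible, and a call evaluates all of them. A model now
consists of affine minorants for $f$ and for each $g_i$, and of points for each $h_j$. Its
length is again the total number of items. Its residual set consists of the $x\in C$ with
$f_M(x)\leq\gamma+\delta$, all $(g_i)_M(x)\leq\delta$, and all $(h_j)_M(x)\geq-\delta$.

\begin{thm}\label{many}
For this problem, Theorem \ref{upper} holds with $m^2\exp O(E(n,N,\delta))$ calls.
\end{thm}

\proof Let $\Omega$ consist of the tuples $(x,(y_j)_{j\in J})$ of net points, so that
$|\Omega|\leq e^{m\Lambda}$. Use one type of candidate for each function. The type of $g_i$
is defined as type 1, with $g_i$ in place of $f$ and $0$ in place of $\gamma$. The type of
$h_j$ is defined as type 2, with $h_j$ and $y_j$. Steps 1, 2 and 4 of the proof of Theorem
\ref{upper} treat each type separately and are unchanged. The candidates of each type still
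lie in $U\subset\R^{n+1}$, so Theorem \ref{center} gives the same $\alpha$ and $\beta$.
There are now $O(m\Lambda/\beta)$ acceptances and $O(m\Lambda/\alpha)$ consecutive
rejections. Step 5 involves at most $(m|G|+1)^N$ sets and costs $O(N(\Lambda+\log m))$
calls. The bound follows as in Step 6.\qed

\subsection{Nonlinear equality constraint}

Finally, consider
$$
\Min\ f(x)\quad\mbox{s.t.}\quad h(x)=0,\quad g_i(x)\leq0\ \ (i\in I),\quad x\in C .
$$
We count $h$ once as a convex constraint and once as a reverse one, and we define
certificates and $T(n,N,\eps)$ through the residual sets of Section 5.1. For this problem,
\cite{ems} asks for a simplified $\eps$-subdifferential criterion that is valid for
extended-valued functions. We do not address that form of the question. For admissible data
we obtain a finite criterion, together with its cost.

\begin{cor}\label{equal}
A feasible point $\bar x$ satisfies $f(\bar x)<v+\eps$ if and only if
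$R(M,f(\bar x)-\eps,\delta)=\emptyset$ for some model $M$ and some $\delta>0$. Moreover, the
lower bounds on $T(n,N,\eps)$ in Theorem \ref{main} hold for this problem, and the upper
bounds hold after multiplication by $(|I|+3)^2$.
\end{cor}

\proof An empty residual set implies that $v>f(\bar x)-\eps$. Conversely, suppose that
$v>f(\bar x)-\eps$. By compactness, the system formed by the constraints and the inequality
$f\leq f(\bar x)-\eps$ has no solution in $C$, even when each inequality is relaxed by some
$2\delta>0$. The net models in the proof of Lemma \ref{cert}(a), with $\eta=\delta/2$, then
have an empty residual set.

The upper bounds follow from Theorem \ref{many}. For the lower bounds, take $g_i\equiv0$ and
the instances of Theorem \ref{main}. There $h(x)=|x|-1\leq0$ on $C$, so the constraints
$h\geq0$ and $h=0$ define the same feasible set, and the certificates remain valid.\qed

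\end{document}
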